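# The Limits of Outcome-based Payment with a Privately Informed Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Zhang [2025] show that the leader of a cooperative Stackelberg Markov game may need exponentially many episodes to learn without payment, whereas payment gives $O(\sqrt T)$ regret. We determine how far this guarantee extends when the follower privately observes a fresh signal about each episode and cannot report it. Call the best return of a team that ignores the signal the *public optimum*.

If payment has any positive cost, then regret against the public optimum plus any fixed positive fraction of the signal's value can be linear for exponentially many episodes. Against the full Stackelberg value, even free and unbounded payment improves the minimax regret of two-step games by at most a polynomial factor. With costly payment and $\Theta(\log T)$ states, a three-valued signal already forces $\Omega(T^{2/3})$ Stackelberg regret. Conversely, we give a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret against the public optimum in every tabular cooperative game, whatever the signal.

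## 1 Introduction

A company that deploys an assistant agent can reward users for trying the parts of the service that still need training. Yan and Zhang [2025] model this as a cooperative Stackelberg Markov game, and prove that payment removes an exponential barrier to exploration. Their follower knows the game, but knows nothing about the current episode that the leader cannot see.

Users usually know more than that. They know what their alternatives are worth, and whether today's task suits the agent. Since the two parties share a reward, this knowledge can only raise the return of a fixed leader policy. This leads to our question: does payment still enable efficient learning when the follower has private information?

The answer depends on the benchmark. Let $V^*$ be the Stackelberg value and $V^{\rm pub}$ the public optimum. They coincide in the model of Yan and Zhang. In general, $V^*-V^{\rm pub}$ is the value of the follower's information. We show that costly payment secures $V^{\rm pub}$ efficiently, but cannot efficiently guarantee any fixed fraction of the remainder.

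| Benchmark | Cost of payment | Regret with payment |
|---|---|---|
| $V^{\rm pub}$ | any | $\mathrm{poly}\cdot\tilde O(\sqrt T)$ (Theorem 5.1) |
| $V^{\rm pub}+\alpha(V^*-V^{\rm pub})$, $\alpha>0$ | positive | linear for exponentially long (Theorem 4.1) |
| $V^*$ | any, even zero | exponential in the number of states (Theorem 4.2) |
| $V^*$, three signal values | positive | $\Omega(T^{2/3})$ with $\Theta(\log T)$ states (Theorem 4.3) |

Table 1: Worst-case regret with a privately informed follower.

**Contributions:**

1. We prove that exceeding the public optimum is statistically intractable when payment is costly, even if the rewards and transitions are known.
2. For two-step games, we determine the minimax Stackelberg regret up to a polynomial factor. It is attained without payment. We also show that costly payment loses the $\sqrt T$ rate with just three signal values.
3. We attain the public optimum with $\tilde O(\sqrt T)$ regret, under both trajectory and upfront payment. The main obstacle is that the follower's choices bias the leader's data. We remove the bias with random prices of small expected size.

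## 2 Formulation

### 2.1 Stackelberg Markov Game with a Private Signal

The finite state space $S$ is divided into layers $S_1=\{s_0\},S_2,\dots,S_H$. The leader and follower have finite action sets $A$ and $B$. We write $x=(s,a,b)$ and $X=|S||A||B|$.

Before each episode, nature draws a table and a signal $\theta$, independently of the past. For every $x$, the table lists the shared reward $R(x)\in[-1,1]$ and the next state $s'(x)$ that $x$ would produce. We assume that the reward table and the next-state tables of the different layers are mutually independent. Rewards may be correlated with each other, as they are when they depend on the user. The signal may depend on the table arbitrarily.

Let $r(x)=\mathbb E R(x)$, and let $P(\cdot|x)$ be the law of $s'(x)$. Markov policies that ignore $\theta$ face the usual Markov game $(P,r)$. A constant signal and independent table entries give the model of Yan and Zhang.

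**Learning protocol:** In each of $T$ episodes, the leader commits to a possibly randomized Markov policy $\pi$ and a payment function $\beta(x)\ge0$. The follower knows the instance and sees $(\pi,\beta,\theta)$. It chooses actions as a function of these and of the play so far, maximizing its expected reward plus payment. Ties are broken by a fixed order on $B$. The leader observes the states, both players' actions and the rewards on the trajectory, but never $\theta$.

### 2.2 Payment Settings and Benchmarks

We use both payment settings of Yan and Zhang, with multiplier $\kappa\ge0$. An episode costs the leader $\kappa\sum_h\beta(x_h)$ under **trajectory payment** and $\kappa\sum_x\beta(x)$ under **upfront payment**. The second cost is at least the first. So we prove lower bounds for the first and upper bounds for the second, and every result holds for both.

Let $\Phi(\pi)$ be the expected total reward when the follower best responds to $(\pi,0)$. For a joint policy $\nu:S\to A\times B$, let $v(\nu)$ be the expected total reward when both players follow $\nu$.

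**Definition 2.1.** Let $V^*=\max_\pi\Phi(\pi)$, $V^{\rm pub}=\max_\nu v(\nu)$, and $V_\alpha=V^{\rm pub}+\alpha(V^*-V^{\rm pub})$. The regret against a benchmark $V$ is
$$\mathcal R_T(V)=TV-\mathbb E\sum_{k=1}^T(\text{reward}_k-\text{cost}_k).$$

We will use two elementary facts.

**(F1)** Any commitment $(\pi,\beta)$ yields expected reward at most $\Phi(\pi)$, because an unpaid follower already maximizes reward. Thus the optimal payment is zero, and $V^*$ is the Stackelberg value.

**(F2)** $\Phi(\pi)\le\mathbb E\,\Phi(\tilde\pi)$, where the deterministic policy $\tilde\pi$ draws each state's action independently from $\pi$. Indeed, no state repeats, so against a fixed follower policy $\pi$ earns the average of what $\tilde\pi$ earns. A maximum of averages is at most the average of the maxima.

## 3 Related Works

**Learning with an Expert Follower:** Zhao et al. [2023] show that an omniscient follower can make cooperative learning exponentially hard. Yan and Zhang [2025] show this for tabular Markov games, and remove the hardness through payment. Scheid et al. [2024] and Wu et al. [2024] learn payments for an agent with fixed preferences. Our lower bounds show that the exponential barrier returns, despite payment, once the follower has a private signal.

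**Learning with Private Types:** Hidden types make learning hard in contract design [Zhu et al., 2023] and in Bayesian Stackelberg games [Bollini et al., 2026]. In those problems the parties' interests conflict. Here the reward is shared, actions are observed, and the optimal payment is known to be zero. Chen et al. [2018] pay heterogeneous users to explore bandit arms, and Chakarov et al. [2026] study recommendations to agents with outside information. Merlis [2024] studies previews of rewards and transitions that the learner itself observes.

**Noncompliance:** Our two benchmarks resemble the intent-to-treat and static-treatment benchmarks of Kallus [2018]. That paper and Ngo et al. [2021] correct selection bias in one-step problems using instrumental variables and homogeneous treatment effects. We treat Markov games without such homogeneity, and account for the cost of the incentives.

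**Techniques:** Theorem 4.2 hides the best policy in a joint law with uninformative low-order marginals. Chen et al. [2021] use this idea for combinatorial bandits with nonlinear rewards. Payment lets our leader pose many more queries than their learner can. We control these with the orthogonality argument for statistical queries [Blum et al., 1994, Steinhardt et al., 2016].

Our estimator combines the envelope theorem [Milgrom and Segal, 2002] with random prices [Becker et al., 1964, Chassang et al., 2012]. The outer loop borrows polyhedral confidence sets from Dani et al. [2008] and stagewise elimination from Jiang et al. [2017]. As in Liu et al. [2023], it tolerates model error proportional to suboptimality.

## 4 Learning Beyond the Public Optimum

Can payment help the leader find the policy that makes the best use of the follower's information? The proofs for this section are in Appendix A.

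### 4.1 Hardness Results

Our first result holds even when the leader knows the law of the table. The only unknown is what the follower's signal reveals.

**Theorem 4.1.** *Let $H\ge3$, $|A|\ge2$, $\alpha\in(0,1]$ and $\kappa>0$. There is a family of instances with $|S|\le3H$, $|B|=2$ and a common table law, whose signals consist of one real number and at most one bit, with the following property. If*
$$T\le\min\{\alpha,\kappa\}\,|A|^{H-2}/16,$$
*then every algorithm has $\mathcal R_T(V_\alpha)\ge\alpha T/8$ on some instance in the family.*

In this construction, the follower can predict success under one secret sequence of leader actions and under no other. Payment can buy obedience, but obedient play does not reveal the sequence.

Would cheaper or richer payments help? Against $V^*$, they do not.

**Theorem 4.2.** *Let $n,|A|\ge2$ and $\kappa\ge0$. For every $T$ and every algorithm, there is an instance with $H=2$, $|S|=n+2$, $|B|=2$ and known transitions, in which the follower sees the rewards in advance, such that*
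$$\mathcal R_T(V^*)\ge\frac{\min\{T,\sqrt{|A|^nT}\}}{200\,n^{3/2}}.$$
*The bound also holds if payments are free and may be arbitrary real functions of the trajectory and its rewards.*

This is tight up to a factor $O(|A|n^{3/2})$. Stochastic bandits with $N$ arms and bounded rewards admit regret $O(\sqrt{NT})$ [Audibert and Bubeck, 2009]. By (F2), a leader who never pays and treats each deterministic policy as an arm therefore has regret $O(\min\{T,\sqrt{|A|^{n+2}T}\})$ in these games.

### 4.2 Signals with Three Values

The signals above take many values. A signal with only three values already rules out the $\sqrt T$ rate with polynomial dependence on the size of the game.

**Theorem 4.3.** *There is a universal $c>0$ such that the following holds. Let $\kappa>0$ and $64\ln(8T)\le n\le T/(8\kappa)$. For every algorithm, there is an instance with $H=2$, $|S|=n+2$, $|A|=|B|=2$ and a three-valued signal such that*
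$$\mathcal R_T(V^*)\ge c\,(\kappa n)^{1/3}T^{2/3}.$$

The cause here is information rent. Only a rare type of user benefits from a better policy. Any payment that attracts this type is also collected by a common type that would have participated anyway.

## 5 Learning the Public Optimum

Can the leader at least compete with $V^{\rm pub}$? The confidence intervals behind the UCB-VI-FP algorithm of Yan and Zhang are no longer valid. Suppose one follower action earns a fair $\pm1$ coin and the other earns $0$. Once payments are small, a follower who sees the coin takes the first action only on $+1$. Its empirical mean then tends to $1$ instead of $0$.

Large payments remove this bias, but at constant cost per sample. We show that much smaller payments suffice.

**Theorem 5.1.** *Let $L=\ln(3XT)$. For every instance and every $\kappa\ge0$, Algorithm 2 runs in time polynomial in $X$ and $T$ and satisfies*
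$$\mathcal R_T(V^{\rm pub})=O\Big(H^2|S|X^2\sqrt{(1+\kappa)TL^5}\Big).$$

The exponent of $T$ is optimal even without a signal [Yan and Zhang, 2025, Theorem 6.4]. In that special case, the bound also improves the exponent $2/3$ of their Theorem 6.5. Applying Theorem 4.1 at its largest allowed $T$, with $H\to\infty$, gives the following dichotomy.

**Corollary 5.2.** *Fix $\kappa>0$ and $\alpha\in[0,1]$. A guarantee $\mathcal R_T(V_\alpha)\le\mathrm{poly}(X)\,T^{1-c}$ on all instances is achievable for some $c>0$ if and only if $\alpha=0$.*

### 5.1 Pricing Obedience

To *offer $\nu$ at price $p$*, the leader commits to its own part $\pi$ of $\nu$, sets $\beta(s,\nu(s))=p$ for every $s$, and pays nothing elsewhere. This costs at most $\kappa|S|p$. Let $D$ be the number of steps at which the follower departs from $\nu$, and let $\mathbb E_p$ denote expectation under this offer.

**Lemma 5.3.** *At every price $p\ge0$, the expected reward is at least $v(\nu)$. At price $3H$, $D=0$ almost surely. Moreover,*
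$$v(\nu)=\Phi(\pi)-\int_0^{2H}\mathbb E_p[D]\,dp.$$

We estimate the integral by importance sampling, using prices that are usually small. This estimate has low variance when the integral is small. When $\nu$ is near-optimal and the integral is large, $\Phi(\pi)$ already exceeds $V^{\rm pub}$, so the leader can stop learning.

### 5.2 Algorithm

Set
$$\ell=5L,\quad J=\lceil100XL\rceil,\quad\Gamma=80J,\quad K=(1+\kappa)H^4|S|^2X^4L^5,\quad\varepsilon=\sqrt{K/T}.$$
To *settle* on $\pi$ means to play $(\pi,0)$ in all remaining episodes. The procedure ends after episode $T$.

**Algorithm 1: Evaluate$(\nu,c)$.** Set $w=2H$ and repeat the following round, with $\eta=w/\Gamma$ and $n=\lceil75H^3\ell/\eta^2\rceil$.

1. If $w<\varepsilon$, settle on $\pi$.
2. Offer $\nu$ at price $0$ for $n$ episodes, and let $\hat\Phi$ be the average total reward. If $\hat\Phi\ge c+\eta$, settle on $\pi$.
3. In each of $n$ further episodes, draw $p'\ge0$ with $\Pr(p'>t)=w/(w+t)$. Offer $\nu$ at price $p=\min\{p',2H\}$ and record $Y=\mathbb 1\{p<2H\}\,D\,(w+p)^2/w$.
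4. Let $y=\hat\Phi-\bar Y$, where $\bar Y$ is the average record. If $c-y>3w/8$, return $(y,w)$. Otherwise, halve $w$.

The main algorithm keeps visit counts $N(x)$ and an empirical kernel $\hat P$, built only from episodes at price $3H$. While $N(x)=0$, $\hat P(\cdot|x)$ is any distribution on the next layer. Write $N^+=\max\{N,1\}$. Let $d^\nu(x)$ and $\hat d^\nu(x)$ be the probabilities that $\nu$ visits $x$ under $P$ and $\hat P$.

**Algorithm 2: Optimism with Random Prices.** Start with an empty data set $\{(z_i,y_i,\eta_i)\}$ and repeat the following stage.

1. Set $\Lambda=H^{-2}I+\sum_iz_iz_i^\top/\eta_i^2$ and $\hat\phi=\Lambda^{-1}\sum_iz_iy_i/\eta_i^2$.
2. Choose $\nu$ to maximize $U(\nu)=\langle\hat d^\nu,\hat\phi\rangle+5J\|\Lambda^{-1/2}\hat d^\nu\|_\infty$. Set $z=\hat d^\nu$ and $c=\min\{U(\nu),H\}$.
3. Obtain $(y,w)$ from Evaluate$(\nu,c)$.
4. Offer $\nu$ at price $3H$ for $m=\lceil600H^3|S|X\ell^2\Gamma^2/w\rceil$ episodes. Let $M(x)$ count the visits to $x$ in these episodes.
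5. If $M(x)<N^+(x)$ for all $x$, add $(z,y,w/\Gamma)$ to the data set. In either case, update $N$ and $\hat P$.

The index $U$ is a maximum of $2X$ linear functions of $\hat d^\nu$, so step 2 takes $2X$ dynamic programs. The regret analysis is in Appendix B.

## 6 Discussion

Payment lets a leader explore the game, but it does not in general let the leader discover how to use the follower's private knowledge. Among the benchmarks $V_\alpha$, the public optimum is exactly what costly payment can efficiently guarantee.

**Future Work:** We have no general upper bound matching Theorem 4.3. Is $\tilde O(T^{2/3})$ Stackelberg regret attainable with polynomial dependence on $X$ and on the number of signal values?

**Limitations:** The lower bounds assume that the follower communicates only through its actions. The upper bound assumes exact best response and observed follower actions, and we have not optimized its polynomial factor.

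## A Proofs for Learning Beyond the Public Optimum

In each construction, the follower chooses *in* or *out* at $s_0$. The leader's action at $s_0$ and the follower's later actions affect neither rewards nor transitions. After *out*, play continues along a chain of states, and all unspecified rewards are zero. We write $\mathbf P_u$ and $\mathbf E_u$ for the law and expectation of the whole interaction on instance $u$.

### A.1 Proof of Theorem 4.1

**Setup:** Let $n=H-2$ and $N=|A|^n$. The action *out* earns $O\sim\mathrm{Unif}[0,1]$. The action *in* leads to state $(1,+1)$. From $(h,z)$ with $h\le n$, leader action $a$ leads to $(h+1,z\xi_{h,a})$, where the $\xi_{h,a}$ are independent fair signs. The final state $(n+1,z)$ earns $z$.

In instance $0$, the signal is $O$. In instance $u\in A^n$, it is $(O,\chi)$, where $\chi=\prod_h\xi_{h,u_h}$.

**One episode:** Fix $(\pi,\beta)$. After $s_0$, the follower simply maximizes its expected current payment, which does not involve the signal. Let $Q$ be the law of the trajectory $\tau$ when the follower enters in instance $0$, and let $z$ denote its final sign. Let $E_u$ be the event that the leader's $n$ actions equal $u$, and put $q_u(\pi)=Q(E_u)$. Then $\sum_uq_u=1$.

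Consider instance $u$. On $E_u$ we have $\chi=z$. Off $E_u$, the product $\chi$ contains an unvisited sign, so it is fair given $\tau$. By Bayes' rule, the law of $\tau$ after entering, given the signal, has density
$$1+\chi z\mathbb 1_{E_u}\tag{1}$$
with respect to $Q$.

Since $\mathbb E_Qz=0$, entering has conditional expected reward $\chi q_u$. Hence, in instance $u$,
$$\Phi(\pi)=\mathbb E\max\{O,\chi q_u\}=\tfrac12+\tfrac14q_u^2\le\tfrac12+\tfrac14q_u.$$
Thus $V^{\rm pub}=1/2$, $V^*=3/4$ and $V_\alpha=1/2+\alpha/4$. In instance $0$, all three values equal $1/2$.

Let $\beta(\tau)$ be the total payment on $\tau$, and let $y=\mathbb E_Q\beta(\tau)$. The follower's payoff from entering is $y$ in instance $0$. By (1), it is $y+\chi t_u$ in instance $u$, where
$$t_u=\mathbb E_Q[(z+\beta(\tau))z\mathbb 1_{E_u}],\qquad\text{so that}\qquad\sum_u|t_u|\le1+y.$$

The payoff from *out* is $O$ plus a constant. Couple the two instances through the same $O$. As $O$ has density at most $1$, the entry decisions differ with probability at most $|t_u|$. If both followers enter, (1) lets us couple their trajectories to differ with probability at most $q_u$. So the one-episode total variation distances from instance $0$, summed over $u$, are at most $2+y$.

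In instance $0$, the follower's expected payoff is at least $y$ and its reward is at most $1$. Its expected payment is therefore at least $y-1$.

**All episodes:** Let $Z$ be the expected total payment in instance $0$. Coupling the interactions until their first disagreement gives
$$\sum_u\mathrm{TV}(\mathbf P_0,\mathbf P_u)\le3T+Z.$$
If $Z\ge\alpha N/4$, the regret in instance $0$ is at least $\kappa Z\ge4\alpha T$, and we are done. Otherwise, since $\sum_kq_u(\pi_k)\in[0,T]$ and $4T\le\alpha N/4$,
$$\frac1N\sum_u\mathbf E_u\sum_kq_u(\pi_k)\le\frac{T(1+3T+Z)}N\le\frac{\alpha T}2.$$
By (F1), the regret averaged over $u$ is at least $\alpha T/4-\alpha T/8=\alpha T/8$. ∎

### A.2 Proof of Theorem 4.2

**Setup:** Let $j=\lfloor n/2\rfloor$, $N=|A|^n$ and $\delta=\min\{1/2,\sqrt{N/T}/16\}$. The action *out* earns $j/n$. The action *in* leads to a uniformly random leaf $i\in[n]$, where leader action $a$ earns $\theta_{i,a}\in\{0,1\}$. The follower sees the whole array $\theta$.

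Let $\mu_0$ be the uniform law of $\theta$. For $u\in A^n$, define
$$g_u(\theta)=(-1)^{j-1+\sum_i\theta_{i,u_i}},\qquad\mu_u=(1+\delta g_u)\mu_0.$$
Up to sign, the $g_u$ are distinct nonconstant parities. They are therefore orthonormal and have mean zero under $\mu_0$. Instance $u$ uses $\mu_u$, and instance $0$ uses $\mu_0$.

**Values:** A deterministic policy $a\in A^n$ has
$$\Phi(a)=j/n+\mathbb EF_a,\qquad F_a=\tfrac1n\Big(\sum_i\theta_{i,a_i}-j\Big)_+.$$
The mean of $F_a$ under $\mu_0$ does not depend on $a$. For $a\ne u$, the parity $g_u$ contains a coordinate absent from $F_a$, so $\mathbb E_{\mu_0}[g_uF_a]=0$.

For $a=u$, we use the identity
$$\sum_k\binom nk(-1)^kf(k)=\sum_k\binom{n-2}k(-1)^k\big[f(k)-2f(k+1)+f(k+2)\big].$$
For $f(k)=(k-j)_+$, the bracket is $\mathbb 1\{k=j-1\}$. Together with $\binom{k}{\lfloor k/2\rfloor}\ge2^k/\sqrt{2k+2}$, this gives
$$\gamma:=\mathbb E_{\mu_0}[g_uF_u]=\frac1{n2^n}\binom{n-2}{j-1}\ge\frac1{6n^{3/2}}.$$
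Write $\pi(u)=\prod_i\pi(u_i|i)$. By (F1) and (F2), an episode of instance $u$ has regret at least $\delta\gamma(1-\pi(u))$, even if payment is free.

**Information:** Fix any commitment, with any payment rule. Given $\theta$, the table has the same law in all instances, so the follower's strategy is also the same in all instances.

Condition on the next-state table and on the leader's action draws at all states. These are independent of $\theta$ and have the same law in every instance, and revealing them can only increase the KL divergence. The rest of the observation consists of two follower actions and at most one reward bit. It partitions the arrays $\theta$ into at most $8$ cells.

For each cell $E$, Bessel's inequality gives
$$\sum_u(\mu_u(E)-\mu_0(E))^2=\delta^2\sum_u\langle g_u,\mathbb 1_E\rangle_{\mu_0}^2\le\delta^2\mu_0(E).$$
Now use $\mathrm{KL}\le\chi^2$ and $\mu_u(E)\ge\mu_0(E)/2$. The one-episode divergences from instance $0$ to instance $u$ sum to at most $16\delta^2$. By the chain rule,
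$$\frac1N\sum_u\mathrm{KL}(\mathbf P_0\|\mathbf P_u)\le\frac{16\delta^2T}N\le\frac1{16}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Since $N\ge4$,
$$\frac1N\sum_u\mathbf E_u\sum_k\pi_k(u)\le\frac TN+\frac T4\le\frac T2.$$
The average regret is thus at least $\delta\gamma T/2$, which implies the claimed bound. ∎

### A.3 Proof of Theorem 4.3

**Setup:** Use the transitions of A.2, with $A=\{\pm1\}$. Let $q=(\kappa n/T)^{1/3}\le1/2$. Given the signal, the rewards of *out* and of the leaves are independent signs. In instance $u\in\{\pm1\}^n$, their means are as follows.

| Signal | Probability | Mean of *out* | Mean of action $a$ at leaf $i$ |
|---|---|---|---|
| low | $(1-q)/2$ | $-1/2$ | $0$ |
| high | $(1-q)/2$ | $1/2$ | $0$ |
| rare | $q$ | $1/8$ | $au_i/4$ |

Instance $0$ is the same, except that all leaf means are $0$.

Fix $(\pi,\beta)$. Let $y$ be the expected total payment under *in* minus that under *out*. This does not depend on the signal. Let $\rho_u=\frac1n\sum_iu_i\,\mathbb E_{a\sim\pi(\cdot|i)}[a]$.

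The low and high types have entry thresholds $y=-1/2$ and $y=1/2$. The rare type's threshold is $1/8-\rho_u/4$ in instance $u$ and $1/8$ in instance $0$. It always lies strictly between the other two.

Call the commitment *paid* if $y\ge1/16$, and *close* if $\rho_u>1/4$. We make four observations.

1. A commitment that is not close has regret at least $q/8$ in instance $u$. Indeed, $\Phi(\pi)$ is a constant plus $q\max\{1/8,\rho_u/4\}$.
2. A paid commitment has expected cost at least $\kappa/64$. The low type has probability at least $1/4$, enters, and receives at least $y$ in expectation.
3. A commitment that is neither paid nor close has the same observation law in instances $u$ and $0$, since the rare type stays out in both.
4. For every commitment, the one-episode laws satisfy $\mathrm{KL}(Q_u\|Q_0)\le24q^2$.

To prove the last observation, note that the rare type always makes the same entry decision as one of the common types. Their trajectory laws then differ only in one reward. Its outcomes have probability at most $5/8$ for the rare type and at least $1/4$ for the common type. That common type has probability at least $1/4$. So, in either instance, the rare type's law is pointwise at most $12Q_0$.

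It follows that $|Q_u-Q_0|\le12qQ_0$ pointwise. Also $\|Q_u-Q_0\|_1\le2q$. Hence $\mathrm{KL}(Q_u\|Q_0)\le\chi^2(Q_u\|Q_0)\le24q^2$.

**Stopping argument:** The commitments made in instance $0$ do not depend on $u$. For uniform $u$, Hoeffding's inequality shows that some commitment is close with probability at most $Te^{-n/32}\le e^{-n/64}$. Fix a $u$ for which this bound holds under $\mathbf P_0$.

Let $M=n/(10^4q^2)$. Stop the interaction when the leader announces a commitment that is close, or that would bring the number of paid episodes above $M$. By observations 3 and 4 and the chain rule, the stopped transcript has KL divergence at most $24q^2M=0.0024n$ from instance $u$ to instance $0$.

Let $C$ be the event that we stop at a close commitment. Data processing gives $\mathbf P_u(C)\ln(1/\mathbf P_0(C))\le0.0024n+\ln2$. Since $n\ge64\ln8>133$,
$$\mathbf P_u(C)\le\frac{0.0024n+\ln2}{n/64}\le\frac12.$$
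Off $C$, the full interaction has either more than $M$ paid episodes or no close episode. Every episode has nonnegative conditional expected regret, by (F1). Observations 1 and 2 therefore give
$$\mathcal R_T(V^*)\ge\frac12\min\Big\{\frac{\kappa M}{64},\frac{qT}8\Big\}=\frac{(\kappa n)^{1/3}T^{2/3}}{128\cdot10^4}.\qquad∎$$

## B Proofs for Learning the Public Optimum

### B.1 Proof of Lemma 5.3

Let $R$ be the total reward. The follower receives payment $p(H-D)$, so its policy attains
$$G(p)=\max\mathbb E[R-pD],$$
where the maximum is over follower policies. Obedience earns $v(\nu)$, so $\mathbb E_pR\ge G(p)\ge v(\nu)$.

Let $R_\nu$ be the reward of obedient play on the same table. If $D=0$ then $R=R_\nu$, and otherwise $R\le R_\nu+2H$. Therefore
$$R-pD\le R_\nu-(p-2H)D.$$
This gives $G(2H)=v(\nu)$, and forces $\mathbb E_{3H}D=0$.

Finally, $G$ is a maximum of affine functions with slopes in $[-H,0]$. It is thus convex and Lipschitz, and $-\mathbb E_pD$ is a subgradient at $p$. Hence $G(0)-G(2H)=\int_0^{2H}\mathbb E_p[D]\,dp$. Since $G(0)=\Phi(\pi)$, the lemma follows. ∎

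### B.2 Proof of Theorem 5.1

If $\varepsilon>2H$, the algorithm settles at once and has regret at most $\varepsilon T=\sqrt{KT}$. So assume $\varepsilon\le2H$. Note also that $\varepsilon\ge1/T$ and $H\le X$.

**Linear structure:** Consider the MDP $(P,r)$ with action set $A\times B$, and its optimal value functions. Define
$$\Delta(x)=V^{\rm pub}(s)-Q^{\rm pub}(x)\in[0,2H],\qquad\phi(x)=V^{\rm pub}/H-\Delta(x).$$
Then $|\phi(x)|\le3H$. Telescoping gives $v(\nu)=V^{\rm pub}-\langle d^\nu,\Delta\rangle$. Every occupancy vector sums to $H$, so
$$\langle\hat d^\nu,\phi\rangle=V^{\rm pub}-\langle\hat d^\nu,\Delta\rangle,\qquad\max_\nu\langle\hat d^\nu,\phi\rangle=V^{\rm pub}.\tag{2}$$
The second identity holds for any $\hat P$, because every state has an action pair with $\Delta=0$.

**Concentration:** Let $\lambda=1/(6H\Gamma)$. Call it a *failure* if any of the following inequalities is ever violated:
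$$|\hat P(s'|x)-P(s'|x)|\le\lambda P(s'|x)+\frac{2\ell}{\lambda N^+(x)},\tag{3}$$
$$M(x)\ge m\,d^\nu(x)/2-\ell,\tag{4}$$
$$|\hat\Phi-\Phi(\pi)|\le\eta,\qquad|\bar Y-\mathbb EY|\le\eta.\tag{5}$$

At price $3H$ the follower obeys. By the independence of the layers, the transitions recorded at $x$ are then independent draws from $P(\cdot|x)$. For each sample size $N\ge1$, Bernstein's inequality bounds the left side of (3) by $\sqrt{2P(s'|x)\ell/N}+\ell/N$, except with probability $2e^{-\ell}$. This implies (3) by the AM–GM inequality. For $N=0$, (3) is trivial.

The count $M(x)$ is binomial, so $\mathbb Ee^{-M(x)}\le e^{-md^\nu(x)/2}$. Thus each instance of (4) fails with probability at most $e^{-\ell}$.

Step 2 below shows that, absent an earlier failure, each inequality in (5) fails with probability at most $2e^{-\ell}$. A union bound then shows that a failure occurs with probability at most $7X^2Te^{-\ell}\le1/T$.

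Assume that no failure occurs. We prove by induction that each stage starts with fewer than $J$ data points, all satisfying
$$|y_i-\langle z_i,\phi\rangle|\le3\eta_i.\tag{6}$$

**Step 1: Optimism.** The vector $\hat\phi$ minimizes
$$f(\psi)=\|\psi\|^2/H^2+\sum_i(y_i-\langle z_i,\psi\rangle)^2/\eta_i^2.$$
Therefore $\|\phi-\hat\phi\|_\Lambda^2=f(\phi)-f(\hat\phi)\le9X+9J\le18J$. For any vector $d$, Cauchy–Schwarz gives
$$|\langle d,\phi-\hat\phi\rangle|\le\sqrt{18JX}\,\|\Lambda^{-1/2}d\|_\infty\le5J\|\Lambda^{-1/2}d\|_\infty.$$
Combining this with (2) and $V^{\rm pub}\le H$,
$$V^{\rm pub}\le c\le\langle z,\phi\rangle+10J\|z\|_{\Lambda^{-1}}.\tag{7}$$

**Step 2: Evaluation.** We claim that every round starts with
$$c-v(\nu)\le w.\tag{8}$$
This holds in the first round, where $w=2H$. Suppose it holds in the current round.

If we settle in line 1, then $\Phi(\pi)\ge v(\nu)\ge V^{\rm pub}-\varepsilon$. In line 2, Hoeffding's inequality gives the first bound in (5) with the claimed probability. If we settle there, then $\Phi(\pi)\ge c\ge V^{\rm pub}$.

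Otherwise $\Phi(\pi)\le c+2\eta$. The price has density $w/(w+p)^2$ on $[0,2H)$, so Lemma 5.3 gives
$$\mathbb EY=\Phi(\pi)-v(\nu)\le w+2\eta\le2w.$$
Also $0\le Y\le16H^3/w$, and hence $\mathbb EY^2\le32H^3$. By Bernstein's inequality,
$$\Pr(|\bar Y-\mathbb EY|>\eta)\le2\exp\big(-n\eta^2/(75H^3)\big)\le2e^{-\ell},$$
as claimed.

Now (5) gives $|y-v(\nu)|\le2\eta\le w/8$. If $w$ is halved, then $c-v(\nu)\le w/2$, which preserves (8). If the procedure returns, then
$$c-v(\nu)>w/4.\tag{9}$$

**Step 3: Accuracy of a new data point.** Suppose the stage adds a data point. By (4) and $M(x)<N^+(x)$, we have $d^\nu(x)/N^+(x)\le4\ell/m$ for all $x$. Here $N$ and $\hat P$ take their values at the start of the stage.

Let $W(s)$ and $\hat W(s)$ be the expected sums of $\Delta$ from $s$ onward under $\nu$, in $P$ and $\hat P$ respectively. Then $0\le\hat W\le2H^2$. By (7) and (8), $W(s_0)=V^{\rm pub}-v(\nu)\le w$.

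For $x=(s,\nu(s))$, write $P_x$ for expectation under $P(\cdot|x)$. The Bellman equations give $\hat W(s)-W(s)=(\hat P_x-P_x)\hat W+P_x(\hat W-W)$. By (3),
$$|\hat W(s)-W(s)|\le(1+\lambda)P_x|\hat W-W|+\lambda P_xW+\frac{4H^2|S|\ell}{\lambda N^+(x)}.$$
Since $\Delta\ge0$, the expectation of $W$ at any layer is at most $W(s_0)$. Unrolling the recursion and using $(1+\lambda)^H\le e$,
$$|\hat W(s_0)-W(s_0)|\le e\Big(\lambda Hw+\frac{96H^3|S|X\ell^2\Gamma}m\Big)\le e\Big(\frac16+\frac{96}{600}\Big)\eta\le\eta.$$
By (2), this says that $|\langle z,\phi\rangle-v(\nu)|\le\eta$. Together with $|y-v(\nu)|\le2\eta$, it proves (6) for the new point.

**Step 4: Number of stages.** When a point is added, (7), (9) and Step 3 give
$$10J\|z\|_{\Lambda^{-1}}\ge w/4-\eta\ge w/8.$$
Thus $\|z\|_{\Lambda^{-1}}\ge\eta$, and adding the point at least doubles $\det\Lambda$.

We have $\|z_i\|^2\le H$ and $\eta_i\ge1/(T\Gamma)$. A $J$-th point would therefore imply
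$$2^J\le\det(H^2\Lambda)\le(1+JH^3\Gamma^2T^2)^X\le2^{46XL},$$
where the last inequality uses $J\le101XL$ and $H\le X$. This contradicts $J\ge100XL$, and completes the induction.

A completed stage that adds no point either visits a new $x$ or at least doubles some $N(x)$. There are at most $X(1+\log_2T)\le J$ such stages. So there are at most $2J$ stages in total.

**Step 5: Regret.** By Lemma 5.3, (7) and (8), every offer made at scale $w$ has expected reward at least $V^{\rm pub}-w$. The random price has mean $w\ln(1+2H/w)\le wL$. A round at scale $w$ therefore contributes at most
$$2nw(1+\kappa|S|L)=O\big((1+\kappa)H^3|S|L^2\Gamma^2/w\big).$$
The episodes at price $3H$ in a stage contribute at most
$$m(w+3\kappa H|S|)=O\big((1+\kappa)H^4|S|^2XL^2\Gamma^2/w\big).$$
Within a stage, the scales at which episodes are played decrease geometrically and are at least $\varepsilon$. Summing over at most $2J$ stages gives $O(K/\varepsilon)$. By Step 2, the episodes after settling contribute at most $\varepsilon T$.

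Finally, no episode has regret above $3(1+\kappa)H|S|$, and a failure has probability at most $1/T$. Failures thus add at most $3(1+\kappa)H|S|\le6K/\varepsilon$. Altogether,
$$\mathcal R_T(V^{\rm pub})=O(K/\varepsilon+\varepsilon T)=O(\sqrt{KT}).\qquad∎$$
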